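\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,mathrsfs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\essup}{ess\,sup}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\I}{\mathsf{KL}_{M}}
\newcommand{\Tc}{\mathsf{T}}
\newcommand{\Sc}{\mathsf{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\algname}{AQuTe-CUSUM}

\begin{document}
\title{A Short Proof of Asymptotic Optimality for Quickest Change Detection With 1-Bit Measurements}
\author{Claude}
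\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the \algname{} procedure of Xie and Cardone, which detects a change to an unknown parameter from adaptively quantized 1-bit observations. We give a short, self-contained proof of their theorem that it is first-order asymptotically optimal. The proof bounds the probability that a window produces a bad estimate, and then sums one drift inequality up to the alarm time. It needs no Taylor expansion, mean-square estimation rate, stability of the optimal threshold, reduction to a change at time zero, or first-passage theorem. The hypotheses are weaker than the original ones, and they cover both the Gaussian model and the Poisson model with discrete thresholds.
\end{abstract}

\section{Introduction}\label{sec:intro}
Quickest change detection asks how soon a change in the law of a data stream can be announced when false alarms must be rare. For known distributions, the CUSUM rule~\cite{page} is optimal under Lorden's criterion~\cite{lorden,moustakides}. For an unknown post-change parameter, Xie, Moustakides, and Xie~\cite{xmx} showed that inserting a sliding-window estimate into CUSUM loses nothing to first order. Veeravalli, Fellouris, and Moustakides~\cite{vfm} extended this result to controlled sensing with finitely many parameters and actions.

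When a sensor reports only one bit per sample, the sensing action is the quantization threshold. Xie and Cardone~\cite{xc} introduced \algname{} for this setting, allowing a continuum of parameters and thresholds, and established its first-order optimality~\cite[Thm.~2]{xc}. Theirs is the only proof of that theorem that we know. It first reduces the worst-case delay to a change at time zero. It then derives consistency and a mean-square rate for the estimate, and converts that rate into a drift bound by Taylor expansions and Lipschitz continuity of the optimal threshold. Finally, it applies the first-passage result~\cite[Prop.~1]{vfm}. A recent analysis of generalized linear models by Lee and Xie~\cite{lx}, without adaptive sensing, also passes through a mean-square bound and a restart argument.

In this work, we prove the same theorem by a shorter route. The selected threshold need not be close to the optimal one. It is enough that it scores at least as well under the estimated parameter, and this holds by definition. The drift is therefore nearly optimal unless the estimate lies in a fixed compact set that excludes the true parameter. That event is unlikely whatever happened before the current window, so the drift can be summed directly from any change-point.

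The tools have precedents. Lemma~\ref{lem:window} combines Wald's finite-cover argument~\cite{wald49} with the Bhattacharyya bound used for finite parameter sets in~\cite[Lemma~3]{vfm}. Conditioning one window back comes from~\cite{xmx,vfm}, and is also used in~\cite[proof of Thm.~3]{lx}. Those papers allow unbounded increments, whereas we take advantage of bounded ones.

The rest of the paper is organized as follows:
\begin{enumerate}[leftmargin=*, itemsep=0pt, topsep=0pt]
\item Section~\ref{sec:setup} describes the model and proves the delay lower bound (Theorem~\ref{thm:lower}) from Jensen's inequality.
\item Section~\ref{sec:main} recalls \algname{} and its false alarm guarantee. The new proof of the delay upper bound consists of Lemma~\ref{lem:window} and the two steps of Theorem~\ref{thm:wadd}.
\item Section~\ref{sec:examples} checks the hypotheses for Gaussian and Poisson observations.
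\end{enumerate}
No result from the works cited above is used in the proofs.

\section{Problem Setup and Preliminaries}\label{sec:setup}
We use the model of~\cite{xc}. The real random variables $X_1,X_2,\ldots$ are independent, with density $p_X(\cdot;\theta_0)$ for $t\le\kappa$ and $p_X(\cdot;\theta_1)$ for $t>\kappa$. The parameter $\theta_0$ is known. The change-point $\kappa\ge0$ and the parameter $\theta_1\in\Theta_1\subset\mathbb R\setminus\{\theta_0\}$ are not. The detector sees only
\begin{equation*}
B_t=\begin{cases}1&\text{if }X_t\le\tau_t,\\-1&\text{if }X_t>\tau_t,\end{cases}
\end{equation*}
where $\tau_t$ belongs to a set $\cQ\subset\mathbb R$. In~\cite{xc}, $\cQ=[\tau_{\min},\tau_{\max}]$. Let $p_B(b;\theta,\tau)$ be the probability of the bit $b$ under parameter $\theta$ and threshold $\tau$, and let $q(\theta,\tau)=p_B(1;\theta,\tau)$.

Let $\cF_t$ be generated by $B_1,\ldots,B_t$ and by any initial randomization, which is independent of the data. A \emph{joint procedure} consists of $\cF_{t-1}$-measurable thresholds $\tau_t$ and a stopping time $\Tc\ge1$. With $\theta_1$ and the procedure fixed, we write $\Pro_\kappa,\Exp_\kappa$ when the change-point is $\kappa$, and $\Pro_\infty,\Exp_\infty$ when there is no change. The average run length (ARL) is $\Exp_\infty[\Tc]$, and the worst-case average detection delay is
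\begin{equation*}
\WADD(\Tc)=\sup_{\kappa\ge0}\essup\Exp_\kappa[(\Tc-\kappa)^+\mid\cF_\kappa].
\end{equation*}
Omitting the randomization from the conditioning can only decrease this quantity.

The Kullback-Leibler (KL) divergence of one bit and its best value are
\begin{align*}
\KL(\theta,\tau)&=\sum_{b=\pm1}p_B(b;\theta,\tau)\log\frac{p_B(b;\theta,\tau)}{p_B(b;\theta_0,\tau)},\\
\I&=\max_{\tau\in\cQ}\KL(\theta_1,\tau)=\KL(\theta_1,\tau^\star).
\end{align*}
As in~\cite{xc}, this maximum and those defining the algorithm are taken to be attained. Throughout, we suppose that $\I>0$ and that, for some $\delta>0$,
\begin{equation}\label{eq:delta}
\delta\le q\le1-\delta\quad\text{on }(\Theta_1\cup\{\theta_0\})\times\cQ.
\end{equation}
Section~\ref{sec:main} shows that both facts follow from the hypotheses of~\cite{xc}. With $L=\log(1/\delta)$, every one-bit log-likelihood ratio lies in $[-L,L]$. In particular, $\I\le L$.

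The benchmark for optimality is the bound of Lorden~\cite{lorden} and Lai~\cite{lai}, stated for this model in~\cite[Thm.~1]{xc}. We obtain it by applying Wald's Jensen argument for sequential tests~\cite{wald47} at each change-point and summing over change-points, in the spirit of~\cite{moustakides}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Every joint procedure with $D:=\WADD(\Tc)<\infty$ satisfies
\begin{equation}\label{eq:lower}
\Exp_\infty[\Tc]\le D\,\e^{1+D\,\I}.
\end{equation}
Hence, as $\gamma\to\infty$, the infimum of the WADD over joint procedures with ARL at least $\gamma$ is at least $(1-o(1))\log\gamma/\I$.
\end{theorem}
\begin{proof}
Fix $\kappa$ with $\Pro_\infty(\Tc>\kappa)=\Pro_\kappa(\Tc>\kappa)>0$, and put
\begin{equation*}
Z=\sum_{t>\kappa}\one\{\Tc\ge t\}\log\frac{p_B(B_t;\theta_1,\tau_t)}{p_B(B_t;\theta_0,\tau_t)}.
\end{equation*}
Each logarithm is bounded and has $\Pro_\kappa$-mean at most $\I$ given $\cF_{t-1}$. Since $\Exp_\kappa[\Tc-\kappa\mid\Tc>\kappa]\le D$, taking expectations term by term gives $\Exp_\kappa[Z\mid\Tc>\kappa]\le D\,\I$. Changing measure on each event $\{\Tc=n\}$ and applying Jensen's inequality, we get
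\begin{align*}
\sum_{n>\kappa}\e^{-\frac{n-\kappa}{D}}\,\Pro_\infty(\Tc=n)
&=\Exp_\kappa\big[\e^{-Z-\frac{\Tc-\kappa}{D}}\one\{\Tc>\kappa\}\big]\\
&\ge\e^{-D\,\I-1}\,\Pro_\infty(\Tc>\kappa).
\end{align*}
Sum over $\kappa\ge0$. The left side totals at most $\sum_{j\ge1}\e^{-j/D}\le D$, which proves~\eqref{eq:lower}. Finally, if the ARL is at least $\gamma$ and $D\le\log\gamma/\I$, then~\eqref{eq:lower} yields $D\,\I\ge\log\gamma-1-\log(\log\gamma/\I)$.
\end{proof}

Accordingly, a procedure is \emph{first-order asymptotically optimal} if its ARL is at least $\gamma$ and its WADD is $(1+o(1))\log\gamma/\I$.

\section{Proposed Proof}\label{sec:main}
\algname{}~\cite{xc} has a window size $w\ge1$ and a detection threshold $\nu>0$. It draws $\tau_1,\ldots,\tau_w$ in advance and sets $\Sc_1=\cdots=\Sc_w=0$. For $t>w$, it computes
\begin{align}
\hth_{t-1}&\in\arg\max_{\theta\in\Theta_1}\prod_{s=t-w}^{t-1}p_B(B_s;\theta,\tau_s),\label{eq:mle}\\
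\tau_t&\in\arg\max_{\tau\in\cQ}\KL(\hth_{t-1},\tau),\label{eq:tau}\\
\Sc_t&=\Sc_{t-1}^++\ell_t,\quad\ell_t=\log\frac{p_B(B_t;\hth_{t-1},\tau_t)}{p_B(B_t;\theta_0,\tau_t)},\label{eq:stat}
\end{align}
with ties broken by any measurable rule. From now on, $\Tc=\inf\{t>w:\Sc_t\ge\nu\}$ denotes its alarm time.

The false alarm guarantee is known; see~\cite{xmx},~\cite[Lemma~1]{xc}, and~\cite[Thm.~1]{lx}. We include the usual martingale argument, applied directly to $\e^{\Sc_t}$.

\begin{lemma}[ARL of \algname{}]\label{lem:arl}
If $\nu=\log\gamma$, then $\Exp_\infty[\Tc]\ge\gamma+w$.
\end{lemma}
\begin{proof}
For $t>w$ we have $\Exp_\infty[\e^{\ell_t}\mid\cF_{t-1}]=1$, so
\begin{equation*}
\Exp_\infty[\e^{\Sc_t}\mid\cF_{t-1}]=\max\{\e^{\Sc_{t-1}},1\}\le\e^{\Sc_{t-1}}+1.
\end{equation*}
Thus $(\e^{\Sc_t}-t)_{t>w}$ is a supermartingale with initial mean $-w$. Stopping it at $\Tc\wedge n$, for $n>w$, gives $\gamma\,\Pro_\infty(\Tc\le n)\le\Exp_\infty[\Tc]-w$. We may assume that $\Exp_\infty[\Tc]<\infty$, and the claim follows as $n\to\infty$.
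\end{proof}

For the delay, we need only continuity and identifiability in addition to the conditions of Section~\ref{sec:setup}.

\begin{assumption}\label{ass}
The model satisfies the following:
\begin{enumerate}[label=(C\arabic*),leftmargin=*,labelsep=0.5em]
\item $\Theta_1$ and $\cQ$ are compact, and $q$ is continuous on $\Theta_1\times\cQ$.
\item $q(u,\tau)\ne q(\theta_1,\tau)$ for all $u\in\Theta_1\setminus\{\theta_1\}$ and $\tau\in\cQ$.
\end{enumerate}
\end{assumption}

All of our conditions follow from hypotheses (A1)--(A6) of~\cite{xc}. There, (A1) makes $\Theta_1$ compact and (A2) makes $q$ three times continuously differentiable on $\Theta_1\times\cQ$, so (C1) holds. By (A4), the bit laws of distinct parameters have positive KL divergence at every threshold, so (C2) holds. Hypothesis (A3) is~\eqref{eq:delta} on $\Theta_1\times\cQ$.

It remains to check that $\I>0$ and that~\eqref{eq:delta} holds at $\theta_0$. By (A6), the maximizer of $\KL(\theta_1,\cdot)$ is unique and interior, so the values at $\tau_{\min}$ and $\tau_{\max}$ are strictly less than $\I$. Hence $\I>0$ and both values are finite. With (A3), finiteness forces $q(\theta_0,\tau_{\min})>0$ and $q(\theta_0,\tau_{\max})<1$. Since $q(\theta_0,\cdot)$ is nondecreasing,~\eqref{eq:delta} follows after decreasing $\delta$. We make no other use of (A6), and none of the Fisher information bound (A5).

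\begin{lemma}[Bad Estimates Are Rare]\label{lem:window}
Under Assumption~\ref{ass}, let $K\subset\Theta_1\setminus\{\theta_1\}$ be compact. There are $m\in\mathbb N$ and $\eta\in(0,1)$ such that, for all $w\ge1$, $\kappa\ge0$, and $t>\kappa+w$,
\begin{equation*}
\Pro_\kappa(\hth_{t-1}\in K\mid\cF_{t-w-1})\le m(1-\eta)^w.
\end{equation*}
\end{lemma}
\begin{proof}
Let $r_u(b,\tau)=\sqrt{p_B(b;u,\tau)/p_B(b;\theta_1,\tau)}$. The function
\begin{equation*}
(u,\tau)\mapsto\sum_{b=\pm1}p_B(b;\theta_1,\tau)\,r_u(b,\tau)
\end{equation*}
is continuous on $K\times\cQ$, and it is less than $1$ by Cauchy-Schwarz and (C2). It is therefore at most $1-2\eta$ for some $\eta\in(0,1/2)$. By uniform continuity, there are $u_1,\ldots,u_m\in K$ such that each $u\in K$ has an index $j$ with $r_u\le r_{u_j}+\eta$ everywhere. If $\hth_{t-1}\in K$, then comparing $\hth_{t-1}$ with $\theta_1$ in~\eqref{eq:mle} gives
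\begin{equation*}
1\le\prod_{s=t-w}^{t-1}r_{\hth_{t-1}}(B_s,\tau_s)\le\sum_{j=1}^m\prod_{s=t-w}^{t-1}\big(r_{u_j}(B_s,\tau_s)+\eta\big).
\end{equation*}
Since $s>\kappa$, each factor on the right has mean at most $1-\eta$ given $\cF_{s-1}$. By successive conditioning, the right side has mean at most $m(1-\eta)^w$ given $\cF_{t-w-1}$. Markov's inequality completes the proof.
\end{proof}

The following theorem contains~\cite[Thm.~2]{xc}.

\begin{theorem}[WADD of \algname{}]\label{thm:wadd}
Suppose that $\I>0$ and that~\eqref{eq:delta} and Assumption~\ref{ass} hold. For every $\varepsilon\in(0,\I/2)$ there is $w_0$ such that, for all $w\ge w_0$ and $\nu>0$,
\begin{equation}\label{eq:main}
\WADD(\Tc)\le\frac{\nu+L+w\,\I}{\I-2\varepsilon}.
\end{equation}
In particular, if $\nu=\log\gamma$, $w\to\infty$, and $w=o(\log\gamma)$ as $\gamma\to\infty$, then
\begin{equation}\label{eq:asymp}
\WADD(\Tc)\le\frac{\log\gamma}{\I}(1+o(1)),
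\end{equation}
and \algname{} is first-order asymptotically optimal.
\end{theorem}
\begin{proof}
The function
\begin{equation*}
h(u)=\KL(u,\tau^\star)-2L\max_{\tau\in\cQ}|q(u,\tau)-q(\theta_1,\tau)|
\end{equation*}
is continuous on $\Theta_1$, and $h(\theta_1)=\I$. So Lemma~\ref{lem:window} applies to $K=\{u\in\Theta_1:h(u)\le\I-\varepsilon\}$. Choose $w_0$ with $2Lm(1-\eta)^{w_0}\le\varepsilon$. Let $w\ge w_0$, $\kappa\ge0$, and $t>\kappa+w$.

\vspace{0.05in}
\noindent{\it Step 1. Drift Bound.}
The quantities $\Exp_\kappa[\ell_t\mid\cF_{t-1}]$ and $\KL(\hth_{t-1},\tau_t)$ are averages of the same two numbers in $[-L,L]$, one for each bit. They give the bit $1$ the weights $q(\theta_1,\tau_t)$ and $q(\hth_{t-1},\tau_t)$, so they differ by at most $2L|q(\hth_{t-1},\tau_t)-q(\theta_1,\tau_t)|$. Also, $\KL(\hth_{t-1},\tau_t)\ge\KL(\hth_{t-1},\tau^\star)$ by~\eqref{eq:tau}. Hence $\Exp_\kappa[\ell_t\mid\cF_{t-1}]\ge h(\hth_{t-1})$. Using this bound off $K$, and $\ell_t\ge-L\ge\I-2L$ on $K$, we obtain
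\begin{equation}\label{eq:drift}
\Exp_\kappa[\ell_t\mid\cF_{t-1}]\ge\I-\varepsilon-2L\,\one\{\hth_{t-1}\in K\}.
\end{equation}

\vspace{0.05in}
\noindent{\it Step 2. Summation Up to the Alarm.}
Put $a_s=\Pro_\kappa(\Tc\ge s\mid\cF_\kappa)$. The event $\{\Tc\ge t\}$ lies in $\cF_{t-1}$, and it is contained in $\{\Tc\ge t-w\}\in\cF_{t-w-1}$. Thus~\eqref{eq:drift} and Lemma~\ref{lem:window} give
\begin{align}
&\Exp_\kappa[\ell_t\one\{\Tc\ge t\}\mid\cF_\kappa]\notag\\
&\ \ge(\I-\varepsilon)a_t-2L\,\Pro_\kappa(\Tc\ge t-w,\,\hth_{t-1}\in K\mid\cF_\kappa)\notag\\
&\ \ge(\I-\varepsilon)a_t-\varepsilon a_{t-w}.\label{eq:step}
\end{align}
Fix $n>\kappa+w$ and sum over $\kappa+w<t\le n$. By~\eqref{eq:stat}, $\ell_t\le\Sc_t^+-\Sc_{t-1}^+$, so the sum of the terms $\ell_t\one\{\Tc\ge t\}$ is at most $\Sc_{\Tc\wedge n}^+$. This is at most $\nu+L$, because the statistic is below $\nu$ before time $\Tc$. Writing $A_n=\sum_{s=\kappa+1}^na_s$ and using $0\le a_s\le1$, we find
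\begin{align*}
\nu+L&\ge(\I-\varepsilon)(A_n-w)-\varepsilon A_n\\
&\ge(\I-2\varepsilon)A_n-w\,\I.
\end{align*}
As $n\to\infty$, $A_n$ increases to $\Exp_\kappa[(\Tc-\kappa)^+\mid\cF_\kappa]$. Since $\kappa$ was arbitrary,~\eqref{eq:main} follows.

Dividing~\eqref{eq:main} by $\log\gamma$ and letting $\gamma\to\infty$ and then $\varepsilon\to0$ gives~\eqref{eq:asymp}. Optimality follows from Lemma~\ref{lem:arl} and Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Pre-change data can influence the thresholds long after they have left the window. This causes no difficulty, because Lemma~\ref{lem:window} uses only that $\tau_s$ is $\cF_{s-1}$-measurable. For this reason we need no counterpart of the restart lemma~\cite[Lemma~2]{xc}.
\end{remark}

\begin{remark}
The rule~\eqref{eq:tau} is used only once, to compare $\tau_t$ with $\tau^\star$. If it is solved up to an additive error $\xi<\I-2\varepsilon$, the same proof gives~\eqref{eq:main} with denominator $\I-2\varepsilon-\xi$. So approximate threshold selection, whose effect is asked about in~\cite[Sec.~V]{xc}, preserves first-order optimality whenever $\xi\to0$.
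\end{remark}

\section{Examples}\label{sec:examples}
We revisit the two models of~\cite{xc}, with $\Theta_1$ and $\cQ$ compact. In each case, $q$ is continuous, takes values in $(0,1)$, and is strictly decreasing in $\theta$. These three properties imply all the hypotheses of Theorem~\ref{thm:wadd}.

\subsection{Gaussian Observations}
If $X_t\sim\mathcal N(\theta,1)$, then $q(\theta,\tau)=\Phi(\tau-\theta)$, with $\Phi$ the distribution function of $\mathcal N(0,1)$. The three properties are immediate. There is nothing to check about the shape of $\KL(\theta_1,\cdot)$, and both $\theta_1$ and $\tau^\star$ may be boundary points.

\subsection{Poisson Observations}
Let $X_t\sim\mathsf{Poi}(\theta)$ with $\theta_0>0$ and $\Theta_1\subset(0,\infty)$, and let $\cQ$ be a finite set of nonnegative integers. For $k\in\cQ$,
\begin{equation*}
q(\theta,k)=\sum_{x=0}^k\e^{-\theta}\frac{\theta^x}{x!}\in(0,1),\quad
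\partial_\theta q(\theta,k)=-\e^{-\theta}\frac{\theta^k}{k!}<0.
\end{equation*}
Theorem~\ref{thm:wadd} therefore applies, even if several cutoffs are optimal. In~\cite{xc}, this model is handled by a separate remark that relies on a unique optimal cutoff, and a common treatment of continuous and discrete thresholds is left open.

\section{Conclusion and Discussion}
We proved the first-order optimality of \algname{} from one covering bound and one summed drift inequality, for every window size allowed in~\cite{xc} and under weaker hypotheses. The argument has two limits. (i) It does not recover the $O(1/w)$ drift loss that appears inside the proof in~\cite{xc}. That rate is not part of the theorem, but it would matter for tuning $w$. (ii) As in~\cite{xc}, $\Theta_1$ must be compact and every threshold must identify $\theta_1$. Models in which some thresholds are uninformative may call for exploration steps such as those in~\cite{vfm}.

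\begin{thebibliography}{10}
\bibitem{page}
E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, no.~1/2, pp.~100--115, 1954.

\bibitem{lorden}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~1897--1908, 1971.

\bibitem{moustakides}
G.~V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, no.~4, pp.~1379--1387, 1986.

\bibitem{xmx}
L.~Xie, G.~V. Moustakides, and Y.~Xie, ``Window-limited CUSUM for sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, pp.~5990--6005, 2023.

\bibitem{vfm}
V.~V. Veeravalli, G.~Fellouris, and G.~V. Moustakides, ``Quickest change detection with controlled sensing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, pp.~1--11, 2024, arXiv:2310.17223.

\bibitem{xc}
L.~Xie and M.~Cardone, ``Quickest change detection in parametric models with 1-bit measurements,'' arXiv:2608.18391, 2026.

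\bibitem{lx}
J.~Lee and Y.~Xie, ``Quickest change-point detection in generalized linear models with variational estimation,'' arXiv:2610.16616, 2026.

\bibitem{wald49}
A.~Wald, ``Note on the consistency of the maximum likelihood estimate,'' \emph{Ann. Math. Statist.}, vol.~20, no.~4, pp.~595--601, 1949.

\bibitem{lai}
T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp.~2917--2929, 1998.

\bibitem{wald47}
A.~Wald, \emph{Sequential Analysis}. New York: Wiley, 1947.
\end{thebibliography}

\end{document}
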